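# The Exact Cost of Structural Invariants for Parameterized Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga, Esparza, Iosif, Sifakis and Welzel verify parameterized systems with rendez-vous and broadcast by checking that no bad configuration satisfies both the trap invariant and the 1-invariant. We determine the complexity of this check, for deadlock freedom and for unreachability of a local state. It is 2EXPSPACE-complete on pipelines and rings, and 3EXPTIME-complete on trees.

We then show that exactly one exponential can be saved. A new inductive invariant gives a sound test that proves strictly more systems correct and runs in EXPSPACE, respectively 2EXPTIME. Conversely, every sound test that succeeds whenever traps do is hard for these classes. If each clause of the interaction formula has at most three free variables and no nested successor terms, all bounds drop by one exponential and remain tight.

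## 1 Introduction

A parameterized system is safe if none of its infinitely many instances can reach a bad configuration. This is undecidable even for finite-state processes [1]. A terminating method must therefore fail on some safe systems, and it is judged by how much it proves and at what cost.

Bozga, Esparza, Iosif, Sifakis and Welzel [3] give such a method for systems described in an interaction logic over trees of arity $\kappa$. Each instance is a Petri net. Its reachable markings are over-approximated using *traps*, which never lose their last token, and *1-invariants*, which always hold exactly one. The verification condition is a formula of WS$\kappa$S. The authors note that it is decidable in elementary time. In their experiments, quantifying over all invariants causes no exponential growth of the automata, and they suggest that such growth may be confined to corner cases.

We ask what the method costs in the worst case, and how much cheaper a method of at least the same strength can be.

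**Our Contributions.** We consider deadlock freedom and unreachability of a local state. A system is *narrow* if each of its clauses has at most three free variables and no nested successor terms. Every entry below is a completeness result, for either property.

| | $\kappa=1$ | $\kappa\ge2$ | narrow, $\kappa=1$ | narrow, $\kappa\ge2$ |
|---|---|---|---|---|
| traps | EXPSPACE | 2EXPTIME | PSPACE | EXPTIME |
| traps and 1-invariants | 2EXPSPACE | 3EXPTIME | EXPSPACE | 2EXPTIME |
| parity test (new) | EXPSPACE | 2EXPTIME | PSPACE | EXPTIME |

1. The lower bounds of the first row hold for *every* sound method that succeeds whenever traps do (Theorem 1).
2. The 1-invariants cost a further exponential (Theorem 2). Already for $\kappa=1$, the automaton for the 1-invariant, and the smallest instance on which the method fails, can have triply exponential size (Corollary 1).
3. That exponential is avoidable. We define a *parity invariant* that implies all the 1-invariants used in [3] and is no more expensive than traps (Theorem 3). By the first item, this is optimal.

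**Comparison to related work.** Parameterized trap invariants were introduced for cliques in [4]. The method of [3] was later adapted to recursive architectures [5] and to the extraction of readable proofs [8].

The closest complexity results concern regular transition systems on words, given by an explicit transducer. Esparza, Raskin and Welzel-Mohr [9] show that checking safety with all inductive invariants of $b$ clauses is in EXPSPACE, and PSPACE-complete for $b=1$. Our PSPACE entry for traps is the analogue of the latter result. Czerner, Esparza, Krasotin and Welzel-Mohr [7] prove EXPSPACE-completeness for regular abstraction frameworks, where the kind of invariant is part of the input. Our reductions have no such freedom: the invariants are those of [3], and the transitions must be written in its restricted clause format. The upper bounds in our second row use the same double complementation as [7,9].

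Several tools are classical. Nested counters go back to Stockmeyer [13], and comparing addresses with one conjunctive query is familiar from database theory, see e.g. [2]. The parity invariant combines thread-modular reasoning [10] with Karr's affine hulls [12]. Guessing the order of a fixpoint computation is in the spirit of [11].

**Running Example.** In the dining philosophers of [3], philosopher $k$ takes forks $k$ and $k+1$ in one step, and returns them in one step. Exactly one of the following holds at any time: fork $k+1$ is free, philosopher $k$ eats, philosopher $k+1$ eats. These three places form a 1-invariant $F$.

Give the forks an unreachable state *broken*, with a transition to *free*. The behaviour is unchanged, but $F$ meets the structural conditions of [3] only after *broken* is added to it. So transitions that never fire constrain the family of 1-invariants. We use this to make the family compute.

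Now separate the indices up to $k$ from the larger ones. The token of $F$ is on the lower side iff philosopher $k$ has interacted an odd number of times. The parity invariant records such parities directly, without quantifying over $F$.

## 2 Systems and Verification Conditions

We recall the setting of [3]. Fix $\kappa\ge1$. A *universe* $U$ is a finite nonempty prefix-closed subset of $\{0,\dots,\kappa-1\}^*$, with prefix order $\le$ and root $\epsilon$. The value of $\mathrm{succ}_i(v)$ is $vi$ if $vi\in U$, and $\epsilon$ otherwise. Our results also hold if every node must have $0$ or $\kappa$ children.

A *component type* is a finite automaton with an initial state, in which each transition has its own *port*. A port that labels a self-loop *reads* its state. A *system* $\mathcal S$ consists of component types and of *clauses*

$$\varphi\ \wedge\ \bigwedge_j p_j(x_j)\ \wedge\ \bigwedge_j \forall k.\ \psi_j\to q_j(k). \tag{1}$$

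Here $p_j,q_j$ are ports, and the guards $\varphi,\psi_j$ are conjunctions of atoms $t\le t'$ and their negations. Terms are built from variables and successor functions. We allow several ports at one variable $x$, since the extra ones can be written as broadcasts with guard $k=x$.

**Execution Semantics.** Each node of $U$ hosts one component of each type. Every assignment satisfying $\varphi$ yields an *interaction*, the set of pairs (port, node) demanded by (1), see [3, Fact 1]. It is discarded if it gives two different ports to one component.

The Petri net for $U$ has a place $(s,v)$ for each state $s$ and node $v$, and a transition $t$ for each interaction. The inputs ${}^\bullet t$ and outputs $t^\bullet$ are the sources and targets of its ports. A *marking* is a set of places with exactly one state for each component. The initial marking $m_0$ consists of the initial states.

**Invariants.** A *trap* is a set of places that contains an output of every transition of which it contains an input. The *trap invariant* is the set of markings that meet every trap meeting $m_0$.

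A *1-set* is a set $F$ of places satisfying the conditions of [3, Lemma 3]: $|F\cap m_0|=1$, and for every transition $t$,

$$|F\cap{}^\bullet t|\ge2\quad\text{or}\quad|F\cap{}^\bullet t|=|F\cap t^\bullet|. \tag{2}$$

From now on, *the 1-invariant* is the set of markings that meet every 1-set in exactly one place.

**Tests.** An *input* is a system with a property. For deadlock freedom, a marking is *bad* if it enables no transition. For unreachability of a state $\mathit{err}$, it is bad if it contains some $(\mathit{err},v)$.

The *trap check* [3, Theorem 1] accepts if, for every universe, the trap invariant contains no bad marking. The *full check* [3, Theorem 2] uses the intersection of the trap invariant and the 1-invariant instead. A *test* is any set of accepted inputs. It is *sound* if no accepted system can reach a bad marking, and it *subsumes* the tests it contains.

We write $\mathsf C_0,\mathsf C_1,\mathsf C_2$ for PSPACE, EXPSPACE, 2EXPSPACE if $\kappa=1$, and for EXPTIME, 2EXPTIME, 3EXPTIME if $\kappa\ge2$. These classes are closed under complement. Reductions run in polynomial time. Proofs are in the appendices.

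## 3 The Cost of Traps

### 3.1 Machines with a Circular Tape

A *machine* has finitely many states, including an initial state and a state $\mathit{halt}$, a tape alphabet with a blank, and a set $\Lambda$ of *rules*. The rule $(q,a,b,q_0,\dots,q_{\kappa-1})$ has state $q$, reads $a$, writes $b$, and sends $q_i$ to child $i$. The rules $(\mathit{halt},a,a,\mathit{halt},\dots,\mathit{halt})$ are always present. A *run with delay* $D$ is a map $\mu:U\to\Lambda$ on some universe such that:

- **(M1)** the rule at the root has the initial state;
- **(M2)** $\mu(v)$ sends to child $i$ the state of $\mu(vi)$, or $\mathit{halt}$ if $vi\notin U$;
- **(M3)** nodes of depth less than $D$ read the blank, and every other node reads the symbol written by its ancestor at distance $D$.

**Lemma 1.** *Given a machine and $n$ in unary, the existence of a run with delay $D(n)$ is $\mathsf C_0$-hard if $D(n)\ge n$, $\mathsf C_1$-hard if $D(n)\ge2^n$, and $\mathsf C_2$-hard if $D(n)\ge2^{2^n}$. This holds even if the initial state has only one rule.*

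### 3.2 From Patterns to Systems

A *labelling* interprets some unary predicates on $U$. A *pattern* is a formula (1) with literals $P$ or $\neg P$ in place of ports. A *match* is an assignment that makes it true. Narrow patterns are defined like narrow clauses.

We allow variables without a literal. To obtain the exact format (1), give each variable a literal on a fresh predicate that is required to hold everywhere. Different assignments then yield incomparable interactions, so our lower bounds also hold when interactions are defined as minimal models.

Broadcast guards can make a literal depend on the position of a variable. This lets one short pattern compare two binary addresses. For predicates $A_0,\dots,A_{n-1}$ and $B$, let $\mathit{Step}(u,v)$ be the following pattern, with further variables $h,z_0,\dots,z_{n-1}$:

$$\begin{aligned}
&u<h\le v\ \wedge\ B(h)\ \wedge\ [\forall k.\ u<k<h\to\neg B(k)]\ \wedge\ [\forall k.\ h<k\le v\to\neg B(k)]\ \wedge\\
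&\bigwedge_{j<n}\ \bigwedge_{w\in\{u,v\}}[\forall k.\ z_j\le u\wedge k=w\to A_j(k)]\wedge[\forall k.\ z_j\not\le u\wedge k=w\to\neg A_j(k)].
\end{aligned}$$

We say that the subtree at $x$ is *addressed* if, at each of its nodes, the $A_j$ spell the distance from $x$ modulo $2^n$, and $B$ holds iff this address is $0$.

**Lemma 2.** *If the subtree at $x$ is addressed and $x\le u$, then $\mathit{Step}(u,v)$ has a match iff $v$ is a descendant of $u$ at distance $2^n$.*

An *obligation* is a list of patterns with a distinguished variable $y$. A labelling *fulfils* it if, for every node $v$, one of the patterns has a match with $y=v$. A system can guess a labelling and check obligations, and traps detect every failure.

**Lemma 3.** *From a list of obligations one can construct in polynomial time a system with a state $\mathit{err}$ such that, for every universe:*

1. *if some labelling fulfils all obligations, a deadlock containing $\mathit{err}$ is reachable;*
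2. *otherwise, no marking of the trap invariant is a deadlock or contains $\mathit{err}$.*

*The system is narrow if the patterns are.*

Runs with delay $2^n$ can be described by obligations, which gives our first lower bound.

**Theorem 1.** *For either property, every sound test that subsumes the trap check is $\mathsf C_1$-hard, and $\mathsf C_0$-hard on narrow systems.*

## 4 The Cost of 1-Invariants

### 4.1 Programming the 1-Sets

The 1-sets depend only on the net, so they cannot inspect a marking in search of an error. Each of them imposes one fixed linear equation on it. We show that these equations can be chosen quite freely.

Let $\Lambda$ be a finite set and $\star\notin\Lambda$. A *comparison* is a triple $(R,\Lambda^+,\Lambda^-)$, where $\Lambda^+,\Lambda^-\subseteq\Lambda$ and $R$ specifies a binary relation on each universe. We require $R$ to be irreflexive unless $\Lambda^+=\emptyset$. A map $\mu:U\to\Lambda\cup\{\star\}$ *satisfies* the comparison if

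$$\mu(x)\in\Lambda^+\iff\mu(y)\in\Lambda^-\qquad\text{for all }(x,y)\in R.$$

A set of patterns, over predicates that include $X$ and $Y$, *defines* $R$ if $(x,y)\in R$ holds exactly when some labelling with $X=\{x\}$ and $Y=\{y\}$ matches none of the patterns.

**Lemma 4.** *From a nonempty list of comparisons with defining patterns, one can construct in polynomial time a system with the following properties. It has a component type $\mathsf{Data}$ with states $\Lambda\cup\{\star\}$ and initial state $\star$. Let $m_\mu$ be the marking in which the $\mathsf{Data}$ components are in the states $\mu$ and all others are in their initial states. Then, for every universe:*

1. *the trap invariant consists exactly of the markings $m_\mu$;*
2. *$m_\mu$ belongs to the 1-invariant iff $\mu$ satisfies all comparisons;*
3. *$m_\mu$ enables only transitions that read $\star$, and is a deadlock iff $\mu$ omits $\star$.*

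*The system is narrow if the patterns are.*

The labelling is stored in places of the 1-set that are never marked. Each pattern becomes a clause whose transitions have no output in the 1-set. Such a transition has exactly one input there if its assignment is a match, and at least two otherwise. So condition (2) forbids the matches.

### 4.2 Measuring Long Distances

With $\mathit{Step}$, the labelling stored in a 1-set can maintain a counter of $2^n$ bits.

**Lemma 5.** *Let $D=2^n\cdot2^{2^n}$. The relations "$y$ is a descendant of $x$ at distance $D$" and "$x=\epsilon$ and $y$ has depth less than $D$" are defined by sets of patterns computable in time polynomial in $n$. For $D=2^n$, narrow patterns suffice.*

Conditions (M1)–(M3) can now be written as comparisons.

**Theorem 2.** *For either property, the full check is $\mathsf C_2$-hard, and $\mathsf C_1$-hard on narrow systems.*

The same construction produces the growth that was absent from the experiments of [3]. For $\kappa=1$, we read markings and sets of places as words.

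**Corollary 1.** *Let $\kappa=1$. For each item there are systems of size polynomial in $n$ such that:*

1. *the 1-sets are recognized by a deterministic automaton with $2^{2^{\mathrm{poly}(n)}}$ states, but every nondeterministic automaton for the 1-invariant has at least $2^{2^{2^n}}$ states;*
2. *the two invariants together exclude all deadlocks on universes with fewer than $2^{2^{2^n}}$ nodes, but not on all universes.*

All systems of Lemma 4 are safe, as they never leave $m_0$. The hard question is whether the full check notices this. Unlike Theorem 1, Theorem 2 therefore leaves room for a stronger and cheaper test.

## 5 Saving One Exponential

### 5.1 From Clauses to Automata

We use nondeterministic tree automata whose runs put states on the *edges* of the universe. A *move* at a node consists of a letter and a state for each incident edge. The allowed moves may depend on whether the node is the root and on which children it has. A run is accepting if all its moves are allowed.

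**Lemma 6.** *There is an automaton $\mathcal A$, whose letters are sets of ports, that accepts exactly the interactions of $\mathcal S$. Its state set $Q$ has size $2^{\mathrm{poly}(|\mathcal S|)}$, and size $\mathrm{poly}(|\mathcal S|)$ if $\mathcal S$ is narrow. Its allowed moves can be recognized in polynomial space.*

Put $\beta=|Q|+|\mathcal S|$. An automaton has *width* $b$ if its states and letters are $b$-bit words and its allowed moves can be recognized in space $\mathrm{poly}(b)$, uniformly in $\mathcal S$. Emptiness is then decidable in space $\mathrm{poly}(b)$ if $\kappa=1$, and in time $2^{\mathrm{poly}(b)}$ for every $\kappa$.

### 5.2 The Parity Invariant

Think of each edge as counting, modulo 2, how often each state of $\mathcal A$ has appeared on it during an execution.

A *view* at a node $v$ is a tuple $(s,(p_u)_u)$. Here $s$ contains one state of each component type, and there is a vector $p_u\in\mathbb F_2^Q$ for each neighbour $u$ of $v$ in the tree.

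Let $e$ be an allowed move of $\mathcal A$ at $v$, with state $q_u$ on the edge to $u$. Let ${}^\bullet e$ and $e^\bullet$ be the sources and targets of its ports. The move is *enabled* in the view if ${}^\bullet e\subseteq s$. The *next view* then has states $(s\setminus{}^\bullet e)\cup e^\bullet$, and coordinate $q_u$ of each $p_u$ is flipped.

We define sets $V_v$ of views and sets $O_{u\to v}(q)\subseteq\mathbb F_2^Q$ of *offers*. An offer $p\in O_{u\to v}(q)$ suggests that, at parity $p$, the side of $u$ can do its part of an interaction that has state $q$ on the edge. The sets are the least ones satisfying:

- **(R1)** $V_v$ contains the view with initial states and zero vectors.
- **(R2)** If $e$ is enabled in a view of $V_v$, $w$ is a neighbour of $v$, and $p_u\in O_{u\to v}(q_u)$ for all neighbours $u\ne w$, then $p_w\in O_{v\to w}(q_w)$.
- **(R3)** If $e$ is enabled in a view of $V_v$, and $p_u\in O_{u\to v}(q_u)$ for all neighbours $u$, then the next view is in $V_v$.
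- **(R4)** Each $O_{u\to v}(q)$ is empty or an affine subspace.

A marking belongs to the *parity invariant* if one can put a vector on each edge so that the resulting view at every node $v$ lies in $V_v$. The definition does not mention 1-sets, yet it accounts for all of them.

**Lemma 7.** *The parity invariant contains $m_0$, is closed under firing transitions, and is contained in the 1-invariant.*

By (R4), each set of offers can grow at most $|Q|+1$ times. An automaton can therefore guess the entire fixpoint computation.

**Lemma 8.** *The parity invariant and the trap invariant are recognized by automata of width $\mathrm{poly}(\beta)$.*

The *parity test* accepts if, for every universe, no bad marking lies in both the parity invariant and the trap invariant.

**Theorem 3.** *For either property:*

1. *the full check is in $\mathsf C_2$, and in $\mathsf C_1$ on narrow systems;*
2. *the trap check and the parity test are in $\mathsf C_1$, and in $\mathsf C_0$ on narrow systems;*
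3. *the parity test is sound and strictly subsumes the full check.*

Together with Theorems 1 and 2, this establishes the table of Section 1.

## 6 Conclusions

For deadlock freedom and unreachability of a local state, the method of [3] can be made cheaper by one exponential while proving more. No sound method that retains the power of traps can improve on the resulting complexity classes. The extra exponential is spent on reproducing the exact set of markings that 1-sets fail to exclude, which a verifier does not need.

These are worst-case results, and the parity test has not been implemented. Our reductions use broadcasts. We leave open the exact complexity for systems with rendez-vous only.

## A Proofs from Section 3

**Proof of Lemma 1.** A language in $\mathsf C_0$, $\mathsf C_1$ or $\mathsf C_2$ is decided by a Turing machine in polynomial, exponential or doubly exponential space, respectively. The Turing machine is deterministic if $\kappa=1$, and alternating with binary branching if $\kappa\ge2$ [6]. Choose $n$ polynomial in the input length so that it uses fewer than $D-2$ cells.

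Along a branch of a run, the node at depth $d$ visits cell $d\bmod D$ of an initially blank circular tape. Our machine first writes the input and a head marker. It then simulates one step each time it passes the marker. For a left move, it guesses one cell early that the marker comes next, and blocks if the guess is wrong.

We may assume that universal steps change only the state. They send their two states to children $0$ and $1$. Unused children receive $\mathit{halt}$, as do all children on acceptance. A run exists iff the Turing machine accepts. The rules for $\mathit{halt}$ allow any run to be padded so that every node has $0$ or $\kappa$ children. ∎

**Proof of Lemma 2.** The first line says that $u<v$ and that exactly one node $k$ with $u<k\le v$ has address $0$. The second line forces $A_j$ to be true at both $u$ and $v$, or false at both, according to whether $z_j\le u$. Either choice is available, by taking $z_j=u$ or $z_j=v$. So the second line can be satisfied iff the distance is a multiple of $2^n$. For such distances, the first line holds iff the distance is $2^n$. ∎

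**Proof of Lemma 3.** We use three kinds of component types.

- For each predicate $P$, a type with states $\mathit{unset}$ (initial), $P$ and $\neg P$. A component can move on its own from $\mathit{unset}$ to either literal. Afterwards its state can only be read.
- For each obligation $o$, a type with a transition from $\mathit{open}_o$ (initial) to $\mathit{done}_o$, and a port reading $\mathit{done}_o$. Each pattern of $o$ gives a clause that reads the literals of the pattern and takes this transition at $y$.
- A type with states $\mathit{ok}$ (initial) and $\mathit{err}$. One clause just reads $\mathit{ok}$ at a node. Another moves one node from $\mathit{ok}$ to $\mathit{err}$, while reading every $\mathit{done}_o$ at all nodes.

If a labelling fulfils the obligations, the system can choose it, close all obligations, and move every node to $\mathit{err}$. The resulting marking is a deadlock.

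Conversely, every deadlock contains $\mathit{err}$. So let $m$ belong to the trap invariant, with $(\mathit{err},v)\in m$. Each set $\{(\mathit{ok},v),(\mathit{done}_o,u)\}$ is a trap meeting $m_0$. Hence $m$ contains all places $(\mathit{done}_o,u)$.

Let $\lambda$ make $P$ true at $u$ iff $(P,u)\in m$. Let $W$ be the set of literal places outside $m$. It includes the places of all literals that are false in $\lambda$. Suppose that $\lambda$ fails obligation $o$ at $u$. Then every transition with input $(\mathit{open}_o,u)$ reads a place of $W$. Since places of $W$ are never emptied, $W\cup\{(\mathit{open}_o,u)\}$ is a trap. It meets $m_0$ but not $m$, a contradiction. So $\lambda$ fulfils all obligations. ∎

**Proof of Theorem 1.** By Lemmas 1 and 3, it suffices to describe runs by obligations. Indeed, a sound test subsuming the trap check then accepts the resulting system iff there is no run.

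A *local condition* is a disjunction of literals at $y$, possibly under one of the premises "$y$ is the root", "$y$ has no child $i$" or "$y$ has a child $i$". Under the last premise, literals at that child are also allowed. A local condition is an obligation with narrow patterns: take one pattern for each literal and one for the negated premise. The three negated premises are $u<y$, $\ y<\mathrm{succ}_i(y)$ and $\mathrm{succ}_i(y)\le y$.

Use one predicate per rule, and predicates $\mathit{Read}_b,\mathit{Write}_b$ for each symbol $b$. Polynomially many local conditions state that each node carries exactly one rule, that these predicates agree with it, and that (M1) and (M2) hold.

For delay $n$, let each node also store the symbols written by its $n$ nearest ancestors, with blanks for missing ancestors. This shift register and (M3) are expressed by local conditions. This proves the narrow case.

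For delay $2^n$, require the whole tree to be addressed. This takes $O(n^2)$ local conditions, since an increment flips bit $j$ iff all lower bits are 1. Let $\mathit{First}$ hold at the root, and at a child iff it holds at the parent and $B$ fails at the child. Then $\mathit{First}$ marks the depths below $2^n$. For each symbol $b$, add the obligation with patterns

$$\neg\mathit{Read}_b(y),\qquad \mathit{Step}(u,y)\wedge\mathit{Write}_b(u),$$

and also $\mathit{First}(y)$ if $b$ is the blank. By Lemma 2, these obligations express (M3). ∎

## B Proofs from Section 4

**Proof of Lemma 4.** *Merging the comparisons.* Add a predicate $T_c$ for each comparison $c$, and predicates $P_a^+,P_a^-$ for each $a\in\Lambda$. Let $\Pi$ contain the defining patterns of each $c$, with $T_c$ added at the first variable. Add patterns with at most two variables that forbid all violations of the following conditions:

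- One $T_c$ holds everywhere, and the others hold nowhere.
- $X$ and $Y$ are singletons. For $X$, we forbid $\forall k.\neg X(k)$ and $u\not\le v\wedge X(u)\wedge X(v)$.
- If $T_c$ holds for $c=(R,\Lambda^+,\Lambda^-)$, then $P_a^+=X$ for $a\in\Lambda^+$, $P_a^-=Y$ for $a\in\Lambda^-$, and all other $P_a^\pm$ are empty.

A labelling that matches no pattern of $\Pi$ thus selects a comparison and a pair $(x,y)$ in its relation. Every such choice is selected by some labelling of this kind.

*The system.* The type $\mathsf{Data}$ has ports $\mathit{idle}:\star\to\star$, $\ \mathit{set}_a:\star\to a$ and $\mathit{clear}_a:a\to\star$. For each $\sigma$ that is a literal or the extra symbol $\top$, there is a *switch* type. It has states $\sigma^0$ (initial), $\sigma^1,\sigma^2$, and ports

$$\mathit{on}_\sigma:\sigma^2\to\sigma^1,\qquad \mathit{off}_\sigma:\sigma^1\to\sigma^0,\qquad \mathit{skip}_\sigma:\sigma^2\to\sigma^0 .$$

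The clauses are the following, for all $\sigma$, all predicates $P$ and all $a\in\Lambda$.

- **(K1)** $\mathit{idle}(i)$.
- **(K2)** $\mathit{skip}_\sigma(i)$.
- **(K3)** $\mathit{off}_\sigma(i)\wedge\forall k.\,\mathit{idle}(k)$.
- **(K4)** $i<j\wedge\mathit{off}_\top(i)\wedge\mathit{on}_\top(j)$.
- **(K5)** $\mathit{off}_\top(i)\wedge\mathit{on}_P(i)\wedge\mathit{on}_{\neg P}(i)$.
- **(K6)** Each pattern of $\Pi$, with every literal replaced by the port $\mathit{off}$ of the *opposite* literal, and with $\mathit{off}_\top$ added at the first variable.
- **(K7)** $\mathit{set}_a(i)\wedge\mathit{off}_{P_a^+}(i)\wedge\mathit{on}_{P_a^-}(i)$, and $\mathit{clear}_a(i)\wedge\mathit{on}_{P_a^+}(i)\wedge\mathit{off}_{P_a^-}(i)$.
- **(K8)** $\mathit{set}_a(i)\wedge\mathit{off}_\top(i)\wedge\mathit{off}_X(i)\wedge\mathit{off}_{\neg X}(i)$.

Every transition outside (K1) needs a switch in a non-initial state. This proves item 3.

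*Item 1.* No transition has an input $(\sigma^0,v)$, so each such place is a trap on its own. Hence every marking of the trap invariant is some $m_\mu$.

Conversely, the only places of $m_0$ outside $m_\mu$ are the $(\star,v)$ with $\mu(v)=a\in\Lambda$. Such a place is an input of a transition (K8) whose outputs all lie in $m_\mu$. So every trap that meets $m_0$ meets $m_\mu$.

*Item 2, "if".* Let $\mu$ satisfy the comparisons and let $F$ be a 1-set. Write $F(s,v)\in\{0,1\}$ for its indicator function. By (K2), $F(\sigma^2,v)=F(\sigma^0,v)$ for all $\sigma$ and $v$. We distinguish two cases according to the unique place of $F\cap m_0$.

Suppose that this place belongs to a switch. Then $F$ has no place $(\star,v)$, and (K3) gives $F(\sigma^1,v)=F(\sigma^0,v)$ for all $\sigma$ and $v$. So the switch places of $F$ are the three states of a single component. The first clause of (K7) at $v$ then has $r\le1$ inputs and $r+F(a,v)$ outputs in $F$. Hence $F$ has no $\mathsf{Data}$ place, and $|F\cap m_\mu|=1$.

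Suppose instead that it belongs to $\mathsf{Data}$. Then $F$ contains no state $\sigma^0$ or $\sigma^2$. The two clauses (K7) give

$$F(\star,v)+F((P_a^+)^1,v)=F(a,v)+F((P_a^-)^1,v). \tag{3}$$

Indeed, if the two sides differed, the smaller would be at most 1, and the clause having it as its number of inputs would violate (2).

By (K4) with $i=\epsilon$, the value $F(\top^1,v)$ does not depend on $v$. By (K5), it equals $F(P^1,v)+F((\neg P)^1,v)$ for every $P$.

If this value is 0, then $F$ has no switch place. By (3), $F$ is the state set of one $\mathsf{Data}$ component, so $|F\cap m_\mu|=1$.

If it is 1, then $F$ describes a labelling, in which a literal $\sigma$ holds at $v$ iff $(\sigma^1,v)\in F$. A match of a pattern of $\Pi$ would give a transition (K6) with one input and no output in $F$. So there is no match, and the labelling selects a comparison and a pair $(x,y)$. Summing (3) over the nodes, with $a=\mu(v)$ whenever $\mu(v)\ne\star$, yields

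$$|F\cap m_\mu|=1+[\mu(x)\in\Lambda^+]-[\mu(y)\in\Lambda^-], \tag{4}$$

where brackets denote truth values. This equals 1 by the assumption on $\mu$.

*Item 2, "only if".* Take a comparison and a pair $(x,y)$ in its relation. Choose a labelling that selects them and matches no pattern of $\Pi$. Let $F$ consist of:

- all places $(\top^1,v)$, and all $(\sigma^1,v)$ such that the literal $\sigma$ holds at $v$;
- the places $(a,x)$ with $a\in\Lambda^+$;
- the place $(\star,y)$, and the places $(a,y)$ with $a\in\Lambda\setminus\Lambda^-$.

Then $F\cap m_0=\{(\star,y)\}$. Equation (3) holds because $x\ne y$ or $\Lambda^+=\emptyset$.

The transitions (K1), (K2), (K4), (K5) and (K7) have equally many inputs and outputs in $F$. A transition (K3) has one output and one or two inputs in $F$. The transitions (K6) and (K8) have at least two inputs in $F$. So $F$ is a 1-set satisfying (4), and $|F\cap m_\mu|=1$ gives the required equivalence. ∎

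**Proof of Lemma 5.** Put $L=2^n$. All conditions below concern the subtree at $x$. We enforce them by forbidding patterns that contain $X(x)\wedge x\le u$. A disjunction of literals at a node $u$ and a child $v$ is enforced by $\kappa$ narrow patterns, one for each possible child. So polynomially many narrow patterns make the subtree addressed.

We use three more predicates $C$ (counter), $K$ (carry) and $Z$, and require:

1. $K$ and $Z$ hold at $x$.
2. If $v$ is a child of $u$, then $K(v)\leftrightarrow B(v)\vee(K(u)\wedge C(u))$ and $Z(v)\leftrightarrow B(v)\wedge K(u)\wedge C(u)$.
3. The pattern $C(u)\wedge\forall k.\ x<k\le u\to\neg B(k)$ has no match.
4. If $\mathit{Step}(u,v)$ has a match, then $C(v)=C(u)\oplus K(u)$.

The last condition forbids four patterns, each extending $\mathit{Step}$ by three literals.

By Lemma 2 and induction on depth, these conditions have exactly one solution on the subtree. At distance $jL+r$ from $x$, with $0\le r<L$, the predicate $C$ gives bit $r$ of $j\bmod2^L$, and $K$ says that all lower bits are 1. Consequently $Z$ holds exactly at the distances divisible by $D=L2^L$.

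For the first relation, require that $x<y$, that $Z(y)$ holds, and that $Z(u)$ fails whenever $x<u<y$. For the second, require that $x$ has no proper ancestor and that $Z(u)$ fails whenever $x<u\le y$. The violations of these requirements are narrow patterns.

For $D=2^n$, omit conditions 1–4 and use $B$ in place of $Z$. ∎

**Proof of Theorem 2.** Given a machine with rules $\Lambda$, apply Lemma 4 to the following comparisons, for all children $i$, states $q$ and symbols $b$.

| relation | $\Lambda^+$ | $\Lambda^-$ |
|---|---|---|
| $y=\epsilon$ | $\emptyset$ | rules whose state is not initial |
| $yi\notin U$ | $\emptyset$ | rules not sending $\mathit{halt}$ to child $i$ |
| $y=xi$ | rules sending $q$ to child $i$ | rules with state $q$ |
| $x=\epsilon$, depth of $y$ below $D$ | $\emptyset$ | rules not reading the blank |
| $y$ at distance $D$ below $x$ | rules writing $b$ | rules reading $b$ |

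The first relation is defined by forbidding $u<y$, and the second by forbidding $y<\mathrm{succ}_i(y)$. The third is defined by forbidding the negation of each of $y\le\mathrm{succ}_i(x)$, $\ \mathrm{succ}_i(x)\le y$ and $y\not\le x$. In all these patterns, $x$ and $y$ carry the literals $X$ and $Y$. The last two relations come from Lemma 5.

By the third row, a node has value $\star$ iff its parent does. So the maps satisfying all comparisons are the constant map $\star$ and the runs with delay $D$.

Let $\mathit{err}$ be the only rule of the initial state. By Lemma 4, the two invariants intersect in $m_0$ and the markings $m_\mu$ of runs. The marking $m_0$ is bad for neither property, and the markings of runs are bad for both. So the full check accepts iff there is no run. Now apply Lemma 1 with $D=2^n\cdot2^{2^n}$, or with $D=2^n$ for narrow systems. ∎

**Proof of Corollary 1.** Use the system of Theorem 2 with $D=2^n\cdot2^{2^n}$ and $n\ge1$.

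For item 1, take the machine whose only state is $\mathit{halt}$, with all possible rules over the blank, 0 and 1. For $w,w'\in\{0,1\}^D$, consider the map $\mu$ on $2D$ nodes whose first half reads blanks and writes $w$, and whose second half reads $w'$ and writes zeros. The marking $m_\mu$ is in the 1-invariant iff $w=w'$. Accepting runs for different $w$ must therefore be in different states after $D$ letters, which requires $2^D$ states. The automaton for the 1-sets is constructed in the proof of Theorem 3.

For item 2, take a fixed deterministic machine that marks one cell, counts in binary on the other $D-1$ cells, and halts on overflow. It has a run, and every run has at least $2^{D-1}$ nodes. ∎

## C Proofs from Section 5

**Proof of Lemma 6.** The automaton guesses a clause and an annotation of each node. The state of an edge consists of the clause and the annotations of its two ends.

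Write terms as $w(x)$, where $w$ is the word of successor indices in the order of application. Let $W$ be the set of factors of the words in the clause, including the empty word. Let $T$ consist of the terms $w(\epsilon)$ and $w(x_j)$, for $w\in W$ and free variables $x_j$. The annotation of a node $k$ records:

1. for each $t\in T$, whether $k\le t$ and whether $t\le k$;
2. for all $t,t'\in T$, whether $t\le t'$;
3. for each $w\in W$, the longest prefix $w'$ of $w$ with $kw'\in U$ and, if $w'=w$, item 1 for the node $kw$.

All of this can be verified locally. The bits $k\le t$ must mark a path from the root, whose last node is the value of $t$. The bits $t\le k$ must mark the subtree at that node. The root checks that it is the value of $\epsilon$. Item 2 is the same at all nodes, and the value of $t$ compares it with its own item 1. If $\mathrm{succ}_i(t)\in T$, the value of $t$ also checks that this term denotes its child $i$, or $\epsilon$ if it has no such child. Item 3 is computed from the annotations of the children.

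The term $w(k)$ denotes $kw$ if that node exists. Otherwise $w=w'iw''$, with $w'$ as in item 3, and the term has the same value as $w''(\epsilon)\in T$. So the annotation determines all atoms of $\varphi$ and the $\psi_j$, and hence the set of ports at $k$. The automaton checks that $\varphi$ holds, that this set is the letter at $k$, and that it has no two ports of one type.

Annotations have polynomially many bits, and a constant number of bits if the clause is narrow. ∎

For adjacent nodes $u,v$, the *side* $u\to v$ is the part of the tree containing $u$ after their edge is deleted. A *partial run* for $(u\to v,q)$ is a choice of allowed moves on this side that agree on its edges and put $q$ on the deleted edge. Partial runs for $(u\to v,q)$ and $(v\to u,q)$ combine to a transition of the net. So does an allowed move at $v$ together with partial runs for all $(u\to v,q_u)$.

**Proof of Lemma 7.** By (R1), the parity invariant contains $m_0$. Suppose that it contains $m$, witnessed by some edge vectors, and that $m$ enables $t$. Fix an accepting run of $\mathcal A$ for $t$. By (R2) and induction on the size of a side, the vector of each edge is offered in both directions for the state of the run on that edge. By (R3), all next views belong to the sets $V_v$. They agree on the edges, so they witness the successor marking.

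Now fix a 1-set $F$. Let $a_{u\to v}(q)$ be the least number of inputs in $F$ of a partial run for $(u\to v,q)$, or $\infty$ if there is no such run. Call the partial runs attaining this number *minimal*. The *effect* of a partial run is its number of outputs in $F$ minus its number of inputs in $F$.

Call $q$ *viable* on the edge if $a_{u\to v}(q)+a_{v\to u}(q)\le1$. In that case, any two minimal partial runs for the two sides combine to a transition with at most one input in $F$. By (2), their effects sum to 0. Hence all minimal partial runs for $(u\to v,q)$ have the same effect $\delta_{u\to v}(q)$, and $\delta_{v\to u}(q)=-\delta_{u\to v}(q)$. For non-viable $q$, set both values to 0.

Define $b_{u\to v}(p)\in\{0,1\}$ by

$$b_{u\to v}(p)\equiv[\text{the place of }F\cap m_0\text{ is on the side }u\to v]+\sum_q p(q)\,\delta_{u\to v}(q)\pmod2 .$$

This is an affine function of $p$, and

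$$b_{u\to v}(p)+b_{v\to u}(p)=1. \tag{5}$$

For a set $s$ of states, put $f_v(s)=|F\cap(s\times\{v\})|$. We claim that, over the integers,

$$f_v(s)+\sum_u b_{u\to v}(p_u)=1\quad\text{for all }(s,(p_u)_u)\in V_v, \tag{6}$$

$$a_{u\to v}(q)\le b_{u\to v}(p)\quad\text{for all }p\in O_{u\to v}(q). \tag{7}$$

It suffices to show that the sets defined by (6) and (7) satisfy the four rules.

(R1) holds because $|F\cap m_0|=1$.

(R4) holds because (7) is satisfied by all $p$, by none, or exactly by those with $b_{u\to v}(p)=1$.

For (R2), combine $e$ with minimal partial runs for the neighbours $u\ne w$. By (7), (6) and (5),

$$\begin{aligned}a_{v\to w}(q_w)&\le f_v({}^\bullet e)+\sum_{u\ne w}a_{u\to v}(q_u)\le f_v(s)+\sum_{u\ne w}b_{u\to v}(p_u)\\&=1-b_{w\to v}(p_w)=b_{v\to w}(p_w).\end{aligned}$$

For (R3), combine $e$ with minimal partial runs for all neighbours. By (7) and (6), the resulting transition has at most one input in $F$. So every $q_u$ is viable, and by (2) the total effect is 0. If $(s',(p'_u)_u)$ is the next view, then

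$$f_v(s')+\sum_u\big(b_{u\to v}(p_u)+\delta_{u\to v}(q_u)\big)=1 .$$

Every summand is nonnegative, because $\delta_{u\to v}(q_u)\ge-a_{u\to v}(q_u)\ge-b_{u\to v}(p_u)$. So the summand for $u$ is 0 or 1. It is congruent to $b_{u\to v}(p'_u)$ modulo 2, and therefore equal to it. This proves (6) for the next view, and the claim follows.

Finally, let $m$ be in the parity invariant, and sum (6) over all nodes. By (5), each of the $|U|-1$ edges contributes 1. Thus $|F\cap m|+|U|-1=|U|$, that is, $|F\cap m|=1$. ∎

**Proof of Lemma 8.** Both invariants will be described by computations of the following form. Nodes successively write *facts* on their incident edges. The right to write a fact depends on the node's letter and, monotonically, on the facts already on its edges. At the end, every node checks a condition that is also monotone in these facts. Each edge receives $\mathrm{poly}(\beta)$ facts of $\mathrm{poly}(\beta)$ bits, and all conditions are decidable in space $\mathrm{poly}(\beta)$.

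An automaton of width $\mathrm{poly}(\beta)$ can simulate such a computation. It guesses for each edge the sequence of its facts and their writers. Each node checks its final condition. It also checks that the sequences on its edges can be interleaved so that each fact it writes is justified by earlier ones.

A successful computation clearly gives an accepting run. Conversely, the local interleavings of an accepting run extend to one global order. To see this, add the nodes from the root downwards. Each new node shares only its parent edge with the previous ones, and two linear orders that agree on their common elements have a common extension. Hence all guessed facts are derivable. By monotonicity, the final conditions also hold for the set of all derivable facts.

*Parity invariant.* The facts are the offers produced by (R2). A node $v$ obtains the sets $O_{u\to v}(q)$ as the affine hulls of the facts it has received, and obtains $V_v$ by (R1) and (R3). Membership in $V_v$ is a reachability question among views of $O(\beta)$ bits, so it is decidable in space $\mathrm{poly}(\beta)$.

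An offer need not be written if it lies in the affine hull of the earlier offers with the same direction and state. So $2|Q|(|Q|+1)$ facts per edge suffice to reach the least solution. The automaton also guesses a vector for each edge, and the final condition is that the resulting view lies in $V_v$.

*Trap invariant.* A set $H$ of places is the complement of a trap iff $t^\bullet\subseteq H$ implies ${}^\bullet t\subseteq H$ for all $t$. So $m$ is in the trap invariant iff the least such set $H\supseteq m$ contains $m_0$.

The facts are pairs $(u\to v,q)$, at most $2|Q|$ per edge. From the facts it has received, $v$ computes a set $H_v$ of states. It starts with its states in $m$. It adds ${}^\bullet e$ whenever $e$ is an allowed move with $e^\bullet\subseteq H_v$ and all facts $(u\to v,q_u)$ are present. It may write $(v\to w,q_w)$ if $e^\bullet\subseteq H_v$ and these facts are present for all $u\ne w$.

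By induction, $H_v\times\{v\}\subseteq H$, and every written fact has a partial run whose outputs lie in $H$. Conversely, let $H'=\bigcup_v H_v\times\{v\}$ once no new fact can be written, and suppose that $t^\bullet\subseteq H'$. By induction on the size of a side, the states of an accepting run for $t$ have been written in both directions. Hence ${}^\bullet t\subseteq H'$. So $H'=H$, and the final condition is that $H_v$ contains the initial states. ∎

**Proof of Theorem 3.** The subset construction complements an automaton of width $b$ with $r$ states by an automaton of width $\mathrm{poly}(r+b)$.

By Lemma 6, an automaton with $O(|Q|)$ states recognizes the markings that enable a transition. So, for either property, the bad markings have an automaton of width $\mathrm{poly}(\beta)$. Taking products with the automata of Lemma 8 reduces the trap check and the parity test to emptiness at width $\mathrm{poly}(\beta)$. Since $\beta$ is at most exponential in $|\mathcal S|$, and polynomial for narrow systems, item 2 follows.

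An automaton with $O(|Q|)$ states recognizes the sets $F$ that violate (2): it guesses a transition and counts its inputs and outputs in $F$ up to 2. Hence the 1-sets have a deterministic automaton with $2^{O(|Q|)}$ states. Guessing a 1-set $F$ with $|F\cap m|\ne1$ and complementing again gives an automaton of width $2^{\mathrm{poly}(\beta)}$ for the 1-invariant. This proves item 1.

By Lemma 7, the parity test is sound and subsumes the full check. For strictness, take the system of Theorem 2 for a machine that has a run. The full check rejects it. Its only transitions with all inputs in $m_0$ are those of (K1), which change no state. Induction over (R1)–(R4) shows that all views have initial states, and that $O_{u\to v}(q)$ is nonempty only if some partial run for $(u\to v,q)$ has all its inputs in $m_0$. So the parity invariant is $\{m_0\}$, and the parity test accepts. ∎
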